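\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P_\alpha}
\newcommand{\LL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A sharp threshold for identifying the multidimensional AR(1) model with $\alpha$-stable noise from its codifference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which parameters of the $d$-dimensional model $\mathbf X(t)=\Theta\mathbf X(t-1)+\mathbf Z(t)$, $d\ge2$, are determined by its auto- and cross-codifference functions when the noise is symmetric $\alpha$-stable with an unknown spectral measure. Fix $1<\alpha<2$ and consider models with a nonsingular covariation matrix. For almost every $\Theta$ with spectral radius $\rho<1$, the codifference determines $\Theta$ for every noise if and only if all eigenvalues have modulus greater than $\rho^\alpha$. Above this threshold, explicit limits recover both $\Theta$ and $\alpha$. Below it, a continuum of matrices, with suitable noises, has exactly the same codifference at all lags. If $d=2$ and $\Theta$ is similar to a multiple of an irrational rotation, the codifference determines the entire law of the process. No other invertible matrix has this property for every noise. Finally, for $\alpha<1$ the codifference need not determine even $\alpha$.
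\end{abstract}

\noindent\emph{Mathematics Subject Classification:} Primary 62M10; Secondary 60G52.

\section{Introduction}

Autoregressive models with $\alpha$-stable noise are a standard description of time series with large outliers \cite{ST}. In the multidimensional case they have three parameters. The stability index $\alpha$ governs the tails, the matrix $\Theta$ describes how the components act on each other with a delay, and the spectral measure $\Gamma$ describes the dependence within the noise.

For a nondegenerate Gaussian model, the covariances at lags $0$ and $1$ determine the law of the process. For $\alpha<2$ the covariance does not exist, and its usual substitutes are the covariation and the codifference. The covariation requires $\alpha>1$ and satisfies the Yule--Walker equations \cite{Gal,Giri}. The codifference exists for every $\alpha$ and is easily estimated from the empirical characteristic function \cite{RD,WCGS}, but it is nonlinear in both arguments. Grzesiek, Teuerle and Wy{\l}oma\'nska \cite{GTW} used the cross-codifference to estimate a diagonal $2\times2$ matrix $\Theta$ under sub-Gaussian noise.

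The behavior of these measures at large lags was studied for one-dimensional ARMA models by Kokoszka and Taqqu \cite{KT} and by Nowicka \cite{Now}. For the bidimensional AR(1) model with real eigenvalues, Grzesiek and Wy{\l}oma\'nska \cite{GW} obtained the limits $\alpha$ and $0$ for the ratio of the cross-codifference to the cross-covariation in the two directions of time. They proposed this as a basis for estimating $\alpha$. Estimation of this kind raises an inverse problem which, to our knowledge, has not been solved: which parameters does the codifference determine when $\Gamma$ is unknown?

The answer depends on the spectrum of $\Theta$. Let $\rho$ and $\rho_-$ be the largest and the smallest modulus of an eigenvalue. In the first three statements below, $1<\alpha<2$ and the covariation matrices are nonsingular. For $d=2$ the latter condition only says that the two components are linearly independent.
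\begin{enumerate}[1.]
\item For given $\alpha$, the codifference determines the invariant subspace belonging to the eigenvalues of modulus greater than $\rho^\alpha$, and the action of $\Theta$ on it. For almost every $\Theta$ and a weakly dense set of spectral measures, it determines locally nothing else about $\Theta$. Thus $\rho_->\rho^\alpha$ is the exact condition for identification under every noise (Theorems \ref{th:pos} and \ref{th:neg}, Corollary \ref{cor}).
\item For almost every $\Theta$ with $\rho_-<\rho^{\alpha+1}$, every model with a smooth positive spectral density shares its codifference with models having other matrices. This includes nondegenerate sub-Gaussian noise. For $d=2$ and bounded densities, the second threshold $\rho^{\alpha+1}$ is also sharp outside a null set of matrices (Theorem \ref{th:bdd}).
\item For invertible $\Theta$, the codifference determines $\Gamma$ for every noise exactly when $d=2$ and the eigenvalues are $\rho e^{\pm i\varphi}$ with $\varphi/\pi$ irrational (Theorem \ref{th:noise}).
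\item For $\alpha<1$ there are models with different stability indices and the same codifference at all lags (Theorem \ref{th:small}).
\end{enumerate}
Above the threshold we also prove a local H\"older estimate for $\Theta$, with an exponent that is optimal for generic matrices (Theorem \ref{th:holder}).

The positive results use the second term of the expansion whose first term appears in \cite{Now,GW}. The main new ingredient is an interpolation result, Lemma \ref{lem:int}. For generic $\Theta$, it shows that every matrix sequence decaying slightly faster than $\rho^{\alpha h}$ is, at positive lags, the codifference generated by a signed spectral measure.

Sections \ref{sec:model} and \ref{sec:meas} introduce the model and the dependence measures. Section \ref{sec:main} contains the main results, Section \ref{sec:ex} applies them to three matrices, and Section \ref{sec:con} lists conclusions and open cases. The longer proofs are in the appendices.

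\section{Multidimensional AR(1) model with $\alpha$-stable noise}\label{sec:model}

Throughout, $d\ge2$ and $0<\alpha<2$. We write $S$ for the unit sphere of $\R^d$, $e_1,\dots,e_d$ for the standard basis, and $\ip xy=\sum_lx_ly_l$, also for complex vectors. The letter $c$ denotes positive constants that may change from line to line.

\begin{theorem}[{\cite[Ch.~2]{ST}}]
A random vector $\mathbf Z$ is symmetric $\alpha$-stable if and only if $\mathrm E\,e^{i\ip u{\mathbf Z}}=e^{-\psi(u)}$, where
\[
\psi(u)=\int_S|\ip us|^\alpha\,\Gamma(ds)
\]
for a finite symmetric measure $\Gamma$ on $S$. This measure is unique.
\end{theorem}

We call $\psi$ the \emph{exponent} of $\mathbf Z$. The cone $\PP$ of all exponents is closed under linear substitutions and pointwise convergent series.

\begin{definition}
Let $\Theta$ be a real $d\times d$ matrix with spectral radius $\rho\in(0,1)$. Let $\mathbf Z(t)$, $t\in\mathbb Z$, be independent symmetric $\alpha$-stable vectors with spectral measure $\Gamma$. The \emph{model} $(\alpha,\Theta,\Gamma)$ is the stationary solution $\mathbf X(t)=\sum_{j\ge0}\Theta^j\mathbf Z(t-j)$ of
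\[
\mathbf X(t)=\Theta\mathbf X(t-1)+\mathbf Z(t).
\]
\end{definition}

Put $A=\Theta^{T}$. The exponent $N$ of $\mathbf X(t)$ satisfies
\begin{equation}\label{N}
N=\sum_{j\ge0}\psi\circ A^j,\qquad \psi=N-N\circ A .
\end{equation}
Its spectral measure is denoted by $\mu$. We write $V_r(\Theta)$ for the real invariant subspace of $\Theta$ belonging to all eigenvalues of modulus greater than $r$, including generalized eigenvectors. Objects attached to a second model carry a prime.

To perturb the noise without losing positivity, we write
\[
f\preceq g\quad\text{if}\quad g+f\in\PP\ \text{ and }\ g-f\in\PP .
\]
This relation is transitive and is preserved by linear substitutions and convergent sums. If $\psi'-\psi\preceq\eta\psi$ with $0<\eta<1$, then $\psi'\in\PP$ and $(1-\eta)\Gamma\le\Gamma'\le(1+\eta)\Gamma$.

The next lemma is a quantitative form of the known fact that small smooth perturbations of the Euclidean norm embed in $L_\alpha$; see \cite{Kol} for the Fourier method behind it.

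\begin{lemma}\label{lem:order}
\begin{enumerate}[a)]
\item If $f$ is even, $\alpha$-homogeneous and smooth on $S$, then $f\preceq c\|f\|_{C^{d+2}(S)}|u|^\alpha$. The constant $c=c(\alpha,d)$ is locally bounded in $\alpha\in(0,2)$.
\item If $B$ is invertible, then $|Bu|^\alpha$ has a smooth positive spectral density, and $|Bu|^\alpha\preceq\|B\|^{d+\alpha}|\det B|^{-1}|u|^\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\section{Measures of dependence for the multidimensional AR(1) model}\label{sec:meas}

\begin{definition}[\cite{ST}]
Let $(Y_1,Y_2)$ be symmetric $\alpha$-stable with spectral measure $\nu$. Its \emph{codifference} is
\[
\mathrm{CD}(Y_1,Y_2)=\log\mathrm E\,e^{i(Y_1-Y_2)}-\log\mathrm E\,e^{iY_1}-\log\mathrm E\,e^{-iY_2}.
\]
For $\alpha>1$ its \emph{covariation} is $\mathrm{CV}(Y_1,Y_2)=\int s_1s_2^{\langle\alpha-1\rangle}\nu(ds)$, where $y^{\langle a\rangle}=|y|^a\operatorname{sign}y$.
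\end{definition}

The \emph{codifference function} of the model is the sequence of matrices
\[
K_{ik}(h)=\mathrm{CD}(X_i(t+h),X_k(t)),\qquad h\ge0 .
\]
Negative lags add nothing, since $K(-h)=K(h)^T$. For $\alpha>1$ the \emph{covariation matrix} $C$ has entries
\[
C_{ik}=\mathrm{CV}(X_i(t),X_k(t))=\int_Ss_is_k^{\langle\alpha-1\rangle}\mu(ds)=\alpha^{-1}\partial_iN(e_k).
\]

\begin{definition}
A model is \emph{regular} if $1<\alpha<2$ and $\det C\ne0$.
\end{definition}

This is the condition under which the covariation Yule--Walker equation has a unique solution. It implies $N(u)\ge c|u|^\alpha$, because $N(u)=0$ gives $u^TC=0$. For $d=2$, H\"older's inequality and its equality case show that $\det C\neq0$ exactly when $X_1(t)$ and $X_2(t)$ are linearly independent.

\begin{lemma}\label{lem:exp}
For every model,
\begin{equation}\label{K}
K_{ik}(h)=N(A^he_i)+N(e_k)-N(e_k-A^he_i).
\end{equation}
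Put $E(h)=K(h)-\alpha\Theta^hC$ if $\alpha>1$, and $E(h)=K(h)$ if $\alpha<1$. Then
\begin{gather}
\|E(h)\|\le c(\alpha,d)\operatorname{tr}K(0)\,\|\Theta^h\|^\alpha,\label{Eup}\\
E_{ik}(h)=N_k(A^he_i)+o(\|\Theta^h\|^\alpha),\qquad N_k(u):=\int_{\{s_k\ne0\}}|\ip us|^\alpha\mu(ds),\label{Eas}
\end{gather}
as $h\to\infty$. For a regular model, $\|E(h)\|\ge c\|\Theta^h\|^\alpha$ for all large $h$.
\end{lemma}

\begin{proof}
The variable $X_i(t+h)$ is the sum of $\ip{A^he_i}{\mathbf X(t)}$ and a variable independent of $\mathbf X(t)$. The second summand cancels in the codifference, which gives Eq.~(\ref{K}). Hence $E_{ik}(h)=\int\Phi(\ip{A^he_i}s,s_k)\,\mu(ds)$, where
\[
\Phi(x,y)=|x|^\alpha+|y|^\alpha-|y-x|^\alpha-\alpha xy^{\langle\alpha-1\rangle}
\]
and the last term is omitted for $\alpha<1$. We have $|\Phi(x,y)|\le c|x|^\alpha$, by the H\"older continuity of $y^{\langle\alpha-1\rangle}$ or of $|y|^\alpha$, respectively. Since $\mu(S)\le\sum_kN(e_k)=\frac12\operatorname{tr}K(0)$, Eq.~(\ref{Eup}) follows.

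Next, $\Phi(x,0)=0$, while $\Phi(x,y)/|x|^\alpha\to1$ as $x\to0$ for each $y\ne0$. Dominated convergence gives Eq.~(\ref{Eas}). The lower bound follows from $\sum_kN_k(u)\ge N(u)\ge c|u|^\alpha$.
\end{proof}

Eqs.~(\ref{N}) and (\ref{K}) are linear in $\psi$. For a continuous, even, $\alpha$-homogeneous function $f$, we denote by $N[f]$ and $K[f]$ the results of substituting $f$ for $\psi$. In particular, $N[F-F\circ A]=F$ for every such function $F$.

\section{Identification of the multidimensional AR(1) model from the codifference}\label{sec:main}

We first state the lemmas used to construct models with equal codifference functions. Let $\LL$ be the list of the vectors
\[
e_k,\qquad p_{ikh}=e_k-A^he_i\quad(h\ge1,\ \text{or } h=0 \text{ and } i<k),
\]
where $1\le i,k\le d$. By Eqs.~(\ref{N}) and (\ref{K}), $K$ depends on $\psi$ only through the values $\psi(A^jp)$ with $j\ge0$ and $p\in\LL$.

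\begin{definition}
The matrix $\Theta$ is \emph{generic} if the following conditions hold.
\begin{enumerate}[(G1)]
\item $0<\rho_-<\rho<1$, and the eigenvalues of modulus $\rho$ consist of one simple real eigenvalue or one simple conjugate pair.
\item No $p\in\LL$ lies in a proper $A$-invariant subspace.
\item The vectors $A^jp$, $j\ge0$, $p\in\LL$, are pairwise nonparallel.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:gen}
For $d\ge3$, Lebesgue almost every matrix with $\rho<1$ is generic. For $d=2$, almost every matrix with $\rho<1$ and real eigenvalues is generic.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

Let $D_{k,h}$ be the diagonal matrix which multiplies the $k$-th coordinate by $\rho^h$ and fixes the others. Put $g_h(u)=\sum_k|D_{k,h}u|^\alpha$. Then $g_h\in\PP$, $g_h\le d|u|^\alpha$ pointwise, and by Lemma \ref{lem:order},
\begin{equation}\label{g}
g_h\preceq d\rho^{-h}|u|^\alpha .
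\end{equation}

\begin{definition}
A spectral measure is \emph{smooth} if it has a positive $C^\infty$ density on $S$. It is \emph{layered} if its exponent is
\[
\psi=\psi_0+b\sum_{h\ge0}(1+h)^{-2}g_h,
\]
where $b>0$ and $\psi_0$ is the exponent of a smooth measure.
\end{definition}

Nondegenerate sub-Gaussian noise has exponent $|Bu|^\alpha$ with $B$ invertible, so its spectral measure is smooth. Layered measures are absolutely continuous and carry extra mass near the coordinate hyperplanes. As $b$ may be arbitrarily small, they are weakly dense among all spectral measures.

\begin{lemma}\label{lem:int}
Let $\Theta_0$ be generic and $0<\alpha_0<2$. There is a constant $c$ such that the following holds for all $(\alpha,\Theta)$ near $(\alpha_0,\Theta_0)$. Let $\Delta(h)$, $h\ge0$, be real $d\times d$ matrices such that $\Delta(0)$ is symmetric with zero diagonal and $\sum_h\rho^{-\alpha h}\|\Delta(h)\|<\infty$. Then there is a function $f$ with
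\[
K[f]=\Delta,\qquad f\preceq c\sum_{h\ge0}\rho^{-\alpha h}\|\Delta(h)\|\,g_h .
\]
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\begin{lemma}\label{lem:match}
Let $1<\alpha<2$, let $\Theta$ be generic, and let $\Gamma$ be smooth or layered. Suppose that $r\in(\rho_-,\rho)$ is not the modulus of an eigenvalue. There is a constant $c$ with the following property. If $\Theta'=\Theta$ on $V_r(\Theta)$ and $\delta=\|\Theta'-\Theta\|$ is small enough, then there is a function $\psi_1$ with $\psi_1-\psi\preceq c\delta\psi$ such that $\Delta=K-K'[\psi_1]$ satisfies
\[
\|\Delta(h)\|\le c\delta r^h\quad(h\ge0),
\]
and $\Delta(0)$ is symmetric with zero diagonal.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\subsection{The coefficient matrix}

\begin{theorem}\label{th:pos}
\begin{enumerate}[a)]
\item Let two regular models satisfy $K(h)=K'(h)$ for all large $h$, and put $a=\min(\alpha,\alpha')$. Then $\rho=\rho'$, $V_{\rho^a}(\Theta)=V_{\rho^a}(\Theta')$, and $\Theta=\Theta'$ on this subspace. If the subspace is $\R^d$, then also $\alpha=\alpha'$.
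\item For a regular model with $\rho_->\rho^\alpha$,
\[
\Theta=\lim_{h\to\infty}K(h+1)K(h)^{-1},\qquad
\alpha\log\rho=\limsup_{h\to\infty}\frac1h\log\|K(h+1)-\Theta K(h)\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) By Lemma \ref{lem:exp},
\[
\sum_{h\ge0}K(h)z^h=\alpha(I-z\Theta)^{-1}C+\sum_{h\ge0}E(h)z^h,
\]
and the last series converges for $|z|<\rho^{-\alpha}$. Since $C$ is invertible, the left side has radius of convergence $1/\rho$. Thus $\rho=\rho'$.

Let $P,P'$ be the spectral projections of $\Theta,\Theta'$ for the eigenvalues of modulus greater than $\rho^a$. The principal parts at the poles in $|z|<\rho^{-a}$ add up to $\alpha(I-z\Theta)^{-1}PC$. They are the same for both models, so
\[
\alpha\Theta^hPC=\alpha'\Theta'^hP'C'\qquad(h\ge0).
\]
For $h=0$ this shows that $P$ and $P'$ have the same range. For $h=1$ it then gives $(\Theta-\Theta')PC=0$. If $P=I$, we get $\Theta=\Theta'$ and $E(h)=E'(h)$ for large $h$. The two-sided bounds of Lemma \ref{lem:exp} then force $\alpha=\alpha'$.

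b) Put $Y(h)=K(h+1)-\Theta K(h)=E(h+1)-\Theta E(h)$. Since $\|\Theta^{-h}\|\|\Theta^h\|^\alpha\to0$, we have $\Theta^{-h}K(h)\to\alpha C$. Hence, for large $h$,
\begin{equation}\label{YW}
\|K(h)^{-1}\|\le c\|\Theta^{-h}\|,\qquad \|Y(h)\|\le c\|\Theta^h\|^\alpha .
\end{equation}
This proves the first formula and shows that the upper limit is at most $\alpha\log\rho$. If $Y(h)=O(q^h)$ with $q<\rho^\alpha$, the telescoping identity $E(h)=-\sum_{j\ge0}\Theta^{-j-1}Y(h+j)$ gives $E(h)=O(q^h)$. This contradicts the lower bound in Lemma \ref{lem:exp}.
\end{proof}

\begin{theorem}\label{th:neg}
Let $1<\alpha<2$, let $\Theta$ be generic, and suppose that $r>\rho_-$ is not the modulus of an eigenvalue. Assume that either
\begin{enumerate}[a)]
\item $r<\rho^\alpha$ and $\Gamma$ is layered, or
\item $r<\rho^{\alpha+1}$ and $\Gamma$ is smooth.
\end{enumerate}
Then for every $\Theta'$ with $\Theta'=\Theta$ on $V_r(\Theta)$ and $\delta=\|\Theta'-\Theta\|$ small enough, there is a model $(\alpha,\Theta',\Gamma')$ such that
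\[
K'(h)=K(h)\ \text{ for all }h\ge0,\qquad(1-c\delta)\Gamma\le\Gamma'\le(1+c\delta)\Gamma .
\]
If the first model is regular, so is the second.
\end{theorem}

\begin{proof}
Take $\psi_1$ and $\Delta$ from Lemma \ref{lem:match}. For small $\delta$ we have $\rho'=\rho$, so both matrices give the same functions $g_h$. Lemma \ref{lem:int}, applied at $(\alpha,\Theta')$, yields $f$ with
\[
K'[f]=\Delta,\qquad f\preceq c\delta\sum_{h\ge0}(r/\rho^\alpha)^hg_h .
\]
In case a), $(r/\rho^\alpha)^h\le c(1+h)^{-2}$, so $f\preceq c\delta\psi$. In case b), Eq.~(\ref{g}) gives
\[
f\preceq c\delta\sum_{h\ge0}(r/\rho^{\alpha+1})^h|u|^\alpha\preceq c\delta\psi,
\]
because the density of $\Gamma$ is bounded below. Thus $\psi'=\psi_1+f$ satisfies $\psi'-\psi\preceq c\delta\psi$ and $K'[\psi']=K$, as required.

As $\delta\to0$, the differentiable convex functions $N'$ converge pointwise to $N$. So their gradients converge, and $C'\to C$.
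\end{proof}

The matrices $\Theta'$ in Theorem \ref{th:neg} form a family of dimension $d(d-\dim V_r(\Theta))$. If no eigenvalue has modulus $\rho^\alpha$, we may choose $r$ in case a) so that $V_r(\Theta)=V_{\rho^\alpha}(\Theta)$. Then every nearby matrix allowed by Theorem \ref{th:pos} actually occurs.

\begin{corollary}\label{cor}
Fix $1<\alpha<2$. For almost every $\Theta$ with $\rho<1$, the following are equivalent.
\begin{enumerate}[i)]
\item Whenever regular models $(\alpha,\Theta,\Gamma)$ and $(\alpha,\Theta',\Gamma')$ have the same codifference function, $\Theta'=\Theta$.
\item $\rho_->\rho^\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{th:pos} shows that ii) implies i). The set $\{\rho_-=\rho^\alpha>0\}$ meets each ray from the origin at most once, so it is null. By Lemma \ref{lem:gen}, it remains to disprove i) for generic $\Theta$ with $\rho_-<\rho^\alpha$.

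Take a layered measure and add $t(|u|^\alpha-|Au|^\alpha)$ to its exponent. For small $t$ it remains layered, by Lemma \ref{lem:order}~b). This adds $t|u|^\alpha$ to $N$ and $tI$ to $C$, so the model is regular for all small $t\ne0$. Theorem \ref{th:neg}~a) now applies.
\end{proof}

For the bidimensional model, the threshold in Theorem \ref{th:neg}~b) cannot be raised within the class of bounded densities.

\begin{theorem}\label{th:bdd}
Let $d=2$. Consider two regular models with the same $\alpha$, generic matrices, bounded spectral densities, and $K=K'$. Suppose that $\rho_->\rho^{\alpha+1}$ and that neither $\rho^\alpha$ nor $\rho^2$ is an eigenvalue of $\Theta$ or $\Theta'$. Then $\Theta=\Theta'$.
\end{theorem}

\begin{proof}
The eigenvalues are real, and by Theorem \ref{th:pos} the matrices share their dominant eigenvalue $\lambda$. Let $\lambda_2,\lambda_2'$ be the other eigenvalues. Exchanging the models if necessary, we may assume $|\lambda_2|\ge|\lambda_2'|$; the inequality $|\lambda_2|>\rho^{\alpha+1}$ is preserved.

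The density is bounded and
\[
\int_0^{2\pi}\bigl||\cos(x+t)|^{\alpha-2}-|\cos x|^{\alpha-2}\bigr|\,dx\le c|t|^{\alpha-1}.
\]
Hence $\psi$ has a locally $(\alpha-1)$-H\"older Hessian on $\R^2\setminus\{0\}$. By (G2), for $u$ near $e_k$ the vectors $\rho^{-j}A^ju$ stay in a compact subset of $\R^2\setminus\{0\}$. So $N(u)=\sum_j\rho^{\alpha j}\psi(\rho^{-j}A^ju)$ has the same regularity near $e_k$.

In Eq.~(\ref{K}), apply Taylor's formula at $e_k$ to the last two terms. For the first term, use the homogeneity and local Lipschitz continuity of $N$. With the spectral projections $P_1,P_2$ of $\Theta$ and constant matrices $B_1,B_2$, this gives
\[
K(h)=\alpha\lambda^hP_1C+\alpha\lambda_2^hP_2C+\rho^{\alpha h}B_1+\rho^{2h}B_2+O(\rho^{(\alpha+1)h})+o(|\lambda_2|^h).
\]
Subtract the same expansion for $K'$. The result is an exponential sum which is $o(|\lambda_2|^h)$. So every base of modulus at least $|\lambda_2|$ has total coefficient zero. Since $P_2C\ne0$ and $\lambda_2\notin\{\lambda,\rho^\alpha,\rho^2\}$, we get $\lambda_2'=\lambda_2$ and $P_lC=P_l'C'$ for $l=1,2$. Thus $C=C'$ and $\Theta C=\Theta'C$.
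\end{proof}

The next theorem measures how an error in the codifference affects $\Theta$. Its exponent tends to zero at the threshold.

\begin{theorem}\label{th:holder}
Let $(\alpha,\Theta,\Gamma)$ be regular with $\rho_->\rho^\alpha$, and put
\[
\kappa=1-\frac{\log\rho_-}{\alpha\log\rho}.
\]
For a model $(\alpha,\Theta',\Gamma')$, put $\varepsilon=\sup_h\|K'(h)-K(h)\|$. If $0<\gamma<\kappa$, there is a constant $c$ such that
\[
\|\Theta'-\Theta\|\le c\varepsilon^\gamma
\]
for all $\Theta'$ near $\Theta$ and all $\Gamma'$. If $\Theta$ is generic and $\Gamma$ is layered, this statement fails for every $\gamma>\kappa$.
\end{theorem}

\begin{proof}
Let $\gamma<\kappa$. Choose $r_-<\rho_-$ and $r_+\in(\rho,1)$ with $1-\log r_-/(\alpha\log r_+)\ge\gamma$. For $\Theta'$ near $\Theta$ we have $\|\Theta'^h\|\le cr_+^h$ uniformly. We may assume that $\varepsilon$ is small, so that $\operatorname{tr}K'(0)$ is bounded. By Eq.~(\ref{Eup}), both $K(h+1)-\Theta K(h)$ and $K'(h+1)-\Theta'K'(h)$ are $O(r_+^{\alpha h})$. Subtracting them and using Eq.~(\ref{YW}), we obtain for large $h$
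\[
\|\Theta'-\Theta\|\le cr_-^{-h}(\varepsilon+r_+^{\alpha h}).
\]
Take $h=\lceil\log\varepsilon/(\alpha\log r_+)\rceil$, or let $h\to\infty$ if $\varepsilon=0$.

Now let $\gamma>\kappa$. Choose $r$ slightly above $\rho_-$ and $q$ slightly below $\rho^\alpha$, so that $\gamma_0=1-\log r/\log q<\gamma$. For a large integer $H$, apply Lemma \ref{lem:match} to a matrix $\Theta'$ with $\delta=(q/r)^H=q^{\gamma_0H}$. Then apply Lemma \ref{lem:int} at $(\alpha,\Theta')$ to $\Delta(h)\mathbf 1_{\{h\le H\}}$. Since $r>\rho^\alpha$, the resulting function satisfies
\[
f\preceq c(q/\rho^\alpha)^H\sum_{h\le H}g_h\preceq cH^2(q/\rho^\alpha)^H\psi .
\]
So $\psi_1+f$ is an exponent for large $H$. The corresponding model has $K'(h)=K(h)$ for $h\le H$, and $\varepsilon\le c\delta r^H=cq^H$. Hence $\varepsilon^\gamma/\delta\to0$ as $H\to\infty$.
\end{proof}

\subsection{The spectral measure}

\begin{theorem}\label{th:noise}
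\begin{enumerate}[a)]
\item Let $d=2$ and let $\Theta$ have eigenvalues $\rho e^{\pm i\varphi}$ with $\varphi/\pi$ irrational. If $(\alpha,\Theta,\Gamma)$ and $(\alpha',\Theta',\Gamma')$ are regular and $K(h)=K'(h)$ for all large $h$, then $(\alpha',\Theta',\Gamma')=(\alpha,\Theta,\Gamma)$.
\item Let $d\ge2$, let $\Theta$ be invertible and not as in a), and let $\Gamma$ have a density bounded away from zero. Then infinitely many models $(\alpha,\Theta,\Gamma')$ have the same codifference function as $(\alpha,\Theta,\Gamma)$ and, for $\alpha>1$, the same matrix $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Theorem \ref{th:pos} and its proof give $\alpha=\alpha'$, $\Theta=\Theta'$ and $E(h)=E'(h)$ for large $h$. By Eq.~(\ref{Eas}),
\[
(N_k-N_k')(\rho^{-h}A^he_1)\to0,\qquad k=1,2 .
\]
The limit points of $\rho^{-h}A^he_1$ fill an ellipse centered at the origin. Continuity and homogeneity give $N_k=N_k'$. By the uniqueness of spectral measures, $\mu=\mu'$ on $\{s_1\ne0\}$ and on $\{s_2\ne0\}$. These sets cover $S$, so $N=N'$. Eq.~(\ref{N}) gives $\Gamma=\Gamma'$.

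b) Let $\Omega$ be the closure, in projective space, of the set of lines spanned by the nonzero arguments of $N$ in Eq.~(\ref{K}). We claim that $\Omega$ has measure zero. The lines spanned by $e_k-A^he_i$ converge to the $k$-th axis. By the Jordan decomposition,
\[
A^he_i=h^n\varrho^h\Bigl(\sum_l\omega_l^hx_l+o(1)\Bigr)
\]
for some $n\ge0$ and $\varrho>0$. Here $|\omega_l|=1$, and the $x_l$ are eigenvectors for distinct eigenvalues $\varrho\omega_l$, with nonreal terms occurring in conjugate pairs. The sum is bounded away from zero. So the limit lines lie in finitely many smooth images of tori of dimension at most $d/2$. For $d\ge3$ this is less than $d-1$. For $d=2$, outside case a), there are only finitely many limit lines. The claim follows.

Choose a nonzero, even, $\alpha$-homogeneous function $F$ which is smooth on $S$ and vanishes near $\Omega$. By Lemma \ref{lem:order}, $\psi+t(F-F\circ A)$ is an exponent for small $t$. Its stationary exponent $N+tF$ gives the same $K$ and $C$ as $N$.
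\end{proof}

\subsection{The stability index for $\alpha<1$}

\begin{theorem}\label{th:small}
Let $0<\alpha<1$. Let $\Theta$ be generic with a real dominant eigenvalue, and let $v$ be the corresponding eigenvector with $v_1=1$.
\begin{enumerate}[a)]
\item If $\Gamma$ is not concentrated on a hyperplane, then $\sum_kK_{ik}(h)\sim c|v_i|^\alpha\rho^{\alpha h}$, with $c>0$ independent of $i$. Thus the $d$ numbers $\rho^\alpha,|v_2|^\alpha,\dots,|v_d|^\alpha$ can be read from $K$.
\item There is a measure $\Gamma$, with a density bounded away from zero, which has the following property. For every $(\alpha',\Theta')$ near $(\alpha,\Theta)$ with the same values of these $d$ numbers, some model $(\alpha',\Theta',\Gamma')$ has $K'=K$. In particular, every $\alpha'$ near $\alpha$ is compatible with $K$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

\section{Example}\label{sec:ex}

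Let $1<\alpha<2$ and consider the matrices
\[
\Theta_1=\begin{bmatrix}-0.2&0.1\\-0.3&0.6\end{bmatrix},\qquad
\Theta_2=\begin{bmatrix}0.5&0.1\\-0.1&0.7\end{bmatrix},\qquad
\Theta_3=\begin{bmatrix}0.3&-0.4\\0.4&0.3\end{bmatrix}.
\]
The first two are the examples of \cite{GW}. They give the same limits for the ratio of codifference to covariation, but they lie on opposite sides of the threshold.

The eigenvalues of $\Theta_1$ are $0.2\pm\sqrt{0.13}$. Here $\rho_-\approx0.161$ and $\rho^3\approx0.176$, so $\rho_-<\rho^{\alpha+1}$ on a neighborhood of $\Theta_1$. Take almost any matrix in this neighborhood and any nondegenerate sub-Gaussian noise. By Theorem \ref{th:neg}~b), all auto- and cross-codifferences of this model are reproduced exactly by a two-parameter family of other matrices. Their noises are close to the given one, but need not be sub-Gaussian.

The matrix $\Theta_2$ has the double eigenvalue $0.6$. For every $\Gamma$ whose support spans the plane, Eq.~(\ref{YW}) gives
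\[
K(h+1)K(h)^{-1}=\Theta_2+O\bigl(h^{\alpha+1}0.6^{(\alpha-1)h}\bigr).
\]
Among regular models, $\Theta_2$ and $\alpha$ are determined. A smooth measure $\Gamma$ is not determined, by Theorem \ref{th:noise}~b).

The eigenvalues of $\Theta_3$ are $0.5\,(3\pm4i)/5$. The number $(3+4i)/5$ is not an algebraic integer, so it is not a root of unity. By Theorem \ref{th:noise}~a), the codifference determines the whole law of the process among regular models.

\section{Conclusions}\label{sec:con}

For regular models with given $\alpha$ and unknown noise, the condition $\rho_->\rho^\alpha$ decides, for almost every $\Theta$, whether the codifference always identifies $\Theta$. When it holds, the Yule--Walker equation is valid in the limit of large lags, and the decay of its error gives $\alpha$. When $\rho_-<\rho^\alpha$, a change in the fast modes can be offset exactly by a change in the spectral measure. One then needs assumptions on the noise, as in \cite{GTW}, or another statistic, such as the covariation.

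The constructions that change $\Theta$ are local and concern generic matrices. We have not settled the identification of $\Theta$ for $\alpha=1$, for $\rho_-=\rho^\alpha$, or for nongeneric matrices below the threshold. It also remains open when $\alpha\in(1,2)$ is determined below the threshold.

\appendix
\section*{Appendix A: Proofs of Lemmas \ref{lem:order} and \ref{lem:gen}}

\paragraph{Proof of Lemma \ref{lem:order}.}
Let $W$ be even, homogeneous of degree $-d-\alpha$ and bounded on $S$. In polar coordinates,
\[
\int_{\R^d}(1-\cos\ip ux)W(x)\,dx=c_\alpha\int_S|\ip us|^\alpha W(s)\,ds,
\]
where $c_\alpha>0$ is continuous in $\alpha$. This function belongs to $\PP$ if $W\ge0$. The choice $W(x)=|x|^{-d-\alpha}$ gives a multiple of $|u|^\alpha$. By a change of variables, the same multiple of $|Bu|^\alpha$ corresponds to
\[
W(x)=|\det B|^{-1}|B^{-T}x|^{-d-\alpha}\le\|B\|^{d+\alpha}|\det B|^{-1}|x|^{-d-\alpha}.
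\]
This proves b).

For a), take a radial $\zeta\in C_c^\infty(\R^d\setminus\{0\})$ with $\int_0^\infty\zeta(u/t)\,dt/t=1$ for $u\ne0$. The function $\zeta f$ is even and vanishes at the origin. Fourier inversion gives
\[
(\zeta f)(u)=\int(1-\cos\ip ux)w(x)\,dx,\qquad|w(x)|\le c\|f\|_{C^{d+2}(S)}(1+|x|)^{-d-2},
\]
with $w$ real and even. Since $f(u)=\int_0^\infty t^\alpha(\zeta f)(u/t)\,dt/t$, the function $f$ corresponds to
\[
W(x)=\int_0^\infty t^{d+\alpha}w(tx)\,\frac{dt}t .
\]
As $\alpha<2$, this integral converges absolutely and $|W(x)|\le c\|f\|_{C^{d+2}(S)}|x|^{-d-\alpha}$. The same bound for the integral of the absolute value justifies Fubini's theorem. This proves a).\qed

\paragraph{Proof of Lemma \ref{lem:gen}.}
Almost every real matrix has simple nonzero eigenvalues whose moduli coincide only within conjugate pairs. This gives (G1).

Each vector in (G3) has the form $x=\sum_lf_l(A)e_l$, where the polynomial vector $f(z)$ is $z^je_k$ or $z^j(e_k-z^he_i)$. No two of these polynomial vectors are constant multiples of each other. If $\Theta w=zw$, then $\ip wx=\ip w{f(z)}$.

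We can prescribe distinct real eigenvalues $z_l$ and an eigenbasis $w_l$ of $\Theta$ so that all $\ip{w_l}{f(z_l)}$ are nonzero. Hence $\det(x,Ax,\dots,A^{d-1}x)$ is a nonzero polynomial in the entries of $\Theta$.

Suppose that the vectors corresponding to two different $f,\tilde f$ were parallel for every $\Theta$. Prescribing two eigenpairs would give the identity
\[
\ip{w_1}{f(z_1)}\ip{w_2}{\tilde f(z_2)}=\ip{w_1}{\tilde f(z_1)}\ip{w_2}{f(z_2)} .
\]
Then $f$ would be a constant multiple of $\tilde f$, a contradiction. So (G2) and (G3) fail only on a countable union of proper algebraic sets.\qed

\section*{Appendix B: Proof of Lemma \ref{lem:int}}

All estimates are uniform for $(\alpha,\Theta)$ in a neighborhood of $(\alpha_0,\Theta_0)$, which we shrink finitely many times. Elements of $\LL$ for different matrices are identified through their indices. We write $[u]$ for the line spanned by $u$.

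\paragraph{a) Geometry of the orbits.}
Choose a dominant eigenpair $\Theta v=\lambda v$ continuously in $\Theta$. Let $U$ be the real invariant subspace of $A$ belonging to $\lambda$ and $\bar\lambda$. The map $x\mapsto\ip vx$ is a real-linear isomorphism of $U$ onto $\R$ or $\mathbb C$, according to whether $\lambda$ is real or not. Denote its inverse by $J$. By (G1), for some $\theta<1$,
\begin{equation}\label{dom}
A^hx=J(\lambda^h\ip vx)+O(\theta^h\rho^h|x|).
\end{equation}
Both $U$ and $\{x\in\R^d:\ip vx=0\}$ are proper invariant subspaces. By (G2), at $\Theta_0$ they contain no element of $\LL$. Since $\lambda^h\to0$, there is $c_0>0$ such that, throughout the neighborhood,
\begin{equation}\label{sep}
|v_k|\ge c_0,\qquad|v_k-\lambda^hv_i|\ge c_0\quad\text{for }(i,h)\ne(k,0).
\end{equation}
We need two consequences.
\begin{enumerate}[(F1)]
\item Fix $p\in\LL$ and $H\ge1$. The line $[p]$ at $\Theta_0$ has a neighborhood $\mathcal B_p$ with the following property for all $\Theta$ near $\Theta_0$. If $j\ge0$, $\tilde p\in\LL$ and $[A^j\tilde p]\in\mathcal B_p$, then $j=0$ and either $\tilde p=p$, or $p=e_k$ and $\tilde p=p_{ikh}$ with $h\ge H$.
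\item The set $\{\pm e_1,\dots,\pm e_d\}\cup(U\cap S)$ at $\Theta_0$ has a neighborhood $\mathcal W$ in $\R^d$ with the following property. The vectors $\rho^{-j}A^ju$, for $u\in\mathcal W$, $j\ge1$ and $\Theta$ near $\Theta_0$, lie in one compact set disjoint from the coordinate axes.
\end{enumerate}
If (F1) fails, there are $\Theta_n\to\Theta_0$ and pairs $(j_n,p_n)$ not of the permitted form with $[A_n^{j_n}p_n]\to[p]$. After passing to a subsequence, one of three cases occurs.
\begin{itemize}
\item $j_n\to\infty$. Then Eqs.~(\ref{dom}) and (\ref{sep}) give $p\in U$, which contradicts (G2).
\item The pair $(j_n,p_n)$ is constant. By (G3) it equals $(0,p)$, which is permitted.
\item $j_n=j$ and $p_n=p_{ikh_n}$ with $h_n\to\infty$. Then $[A^je_k]=[p]$. By (G3), $j=0$ and $p=e_k$, so the pairs are eventually permitted.
\end{itemize}
Each case is a contradiction, which proves (F1).

For (F2), note that $|\ip vu|$ is bounded away from zero on a small $\mathcal W$. So the norms of $\rho^{-j}A^ju$ are bounded above and away from zero. As the neighborhoods shrink, every limit of their lines lies in $U$ or equals some $[A^je_k]$ with $j\ge1$. By (G2) and (G3), none of these is a coordinate axis.

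\paragraph{b) One function for each vector.}
For each $p=p_{ikh}\in\LL$ we construct $f_p$ such that
\begin{equation}\label{bump}
f_p\preceq c\rho^{-\alpha h}g_h,\qquad f_p(p)=1,\qquad f_p(A^j\tilde p)=0\ \text{ for }(j,\tilde p)\ne(0,p).
\end{equation}
Fix $k$. Let $\pi_k$ be the orthogonal projection onto $e_k^\perp$, and use $y(u)=\pi_ku/u_k$ as a coordinate near $[e_k]$. By Eq.~(\ref{dom}),
\begin{equation}\label{y}
y_{ih}:=y(p_{ikh})=-\pi_kJ(\lambda^hv_i)+o(\rho^h).
\end{equation}
The map $\pi_kJ$ is injective, because $e_k\notin U$. For $h\le n$ and $(i,h)\ne(l,n)$, Eq.~(\ref{sep}) gives $|\lambda^hv_i-\lambda^nv_l|\ge c_0\rho^h$. Hence there are $H$ and $c_1>0$ such that
\[
c_1\rho^h\le|y_{ih}|\le c_1^{-1}\rho^h,\qquad|y_{ih}-y_{ln}|\ge c_1\rho^{\min(h,n)}
\]
whenever $h,n\ge H$ and $(i,h)\ne(l,n)$. Take $\mathcal B_{e_k}$ from (F1) for this $H$.

Let $\chi$ be a smooth function on $e_k^\perp$, supported in the ball of radius $c_1/2$, with $\chi(0)=1$. For $p=p_{ikh}$ with $h$ large, define
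\[
f_p(u)=\Bigl|\frac{u_k}{\ip p{e_k}}\Bigr|^\alpha\chi\bigl(\rho^{-h}(y(u)-y_{ih})\bigr),
\]
and $f_p(u)=0$ if $u_k=0$. There is $H_1\ge H$ such that the support lies in $\mathcal B_{e_k}$ for all $h\ge H_1$. By (F1) and the separation just proved, $f_p$ takes the values required in Eq.~(\ref{bump}). Moreover,
\[
f_p=\rho^{-\alpha h}\,b_p\circ D_{k,h},\qquad
b_p(u)=\Bigl|\frac{u_k}{\ip p{e_k}}\Bigr|^\alpha\chi\bigl(y(u)-\rho^{-h}y_{ih}\bigr).
\]
The vectors $\rho^{-h}y_{ih}$ are bounded, so the functions $b_p$ are bounded in $C^{d+2}(S)$. Lemma \ref{lem:order}~a) gives $b_p\preceq c|u|^\alpha$. Substituting $D_{k,h}u$ for $u$ yields $f_p\preceq c\rho^{-\alpha h}g_h$.

For each of the finitely many $p$ with $h<H_1$, take $|u|^\alpha$ times a smooth cutoff supported in $\mathcal B_p$, normalized so that $f_p(p)=1$. By (F1) it takes the required values. By Lemma \ref{lem:order}, $f_p\preceq c|u|^\alpha\preceq cg_h$.

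\paragraph{c) Summation.}
By Eq.~(\ref{bump}), $N[f_p]$ equals $1$ at $p$. It vanishes at all other elements of $\LL$ and at all $A^ne_l$. Put
\[
f=-\sum_{p_{ikh}\in\LL}\Delta_{ik}(h)f_{p_{ikh}} .
\]
The series converges absolutely and uniformly on $S$, and it satisfies the asserted bound. Eq.~(\ref{K}) gives $K[f]=\Delta$. At lag $0$ this uses $p_{ik0}=-p_{ki0}$ and the assumptions on $\Delta(0)$.\qed

\section*{Appendix C: Proof of Lemma \ref{lem:match}}

We use the notation of Appendix B with $\Theta_0=\Theta$. The matrix $\Theta'$ ranges over a small neighborhood of $\Theta$ in the affine space $\{\Theta':\Theta'=\Theta\text{ on }V_r(\Theta)\}$. There $V_r(\Theta')=V_r(\Theta)$ and $\rho'=\rho$.

\paragraph{a) Aligning the orbits.}
Let $Q,Q'$ be the spectral projections of $A,A'$ for the eigenvalues of modulus greater than $r$. Their transposes both project onto $V_r(\Theta)$, where $\Theta'=\Theta$. Hence
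\[
QQ'=Q,\qquad QA'^h=QA^h .
\]
By (G2) and continuity, $z_k=(I-Q')e_k\ne0$. Define
\[
M_0=I+Q-Q',\qquad M_kx=M_0x+\frac{\ip{(I-Q')x}{z_k}}{|z_k|^2}(e_k-M_0e_k)\quad(1\le k\le d).
\]
These matrices depend smoothly on $\Theta'$ and equal $I$ at $\Theta'=\Theta$. They satisfy $M_kQ'=Q$ for $k\ge0$, and $M_ke_k=e_k$ for $k\ge1$. Consequently
\begin{align*}
M_kA'^h-A^h&=M_k(I-Q')A'^h-(I-Q)A^h\\
&=\frac1{2\pi i}\oint_{|z|=r}z^h\bigl(M_k(z-A')^{-1}-(z-A)^{-1}\bigr)\,dz ,
\end{align*}
and therefore
\begin{equation}\label{align}
\|M_kA'^h-A^h\|\le c\delta r^h\qquad(0\le k\le d,\ h\ge0).
\end{equation}

\paragraph{b) Moving the nonsmooth part of the noise.}
Write
\[
\psi=\psi_0+\sum_{k=1}^dG_k,\qquad G_k(u)=b\sum_{h\ge0}(1+h)^{-2}|D_{k,h}u|^\alpha,
\]
with $b=0$ in the smooth case. The function $\psi_0$ is smooth away from the origin, as one sees by rotating the variable of integration. The function $G_k$ is smooth away from the $k$-th axis. Put
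\[
\tilde\psi=\psi_0+\sum_{k=1}^dG_k\circ M_k .
\]
Let $D=D_{k,h}$. The $k$-th column of $M_k-I$ vanishes, so $DM_kD^{-1}-I=D(M_k-I)$. This matrix has norm at most $c\delta$, uniformly in $h$. By Lemma \ref{lem:order}~a),
\[
|DM_kD^{-1}u|^\alpha-|u|^\alpha\preceq c\delta|u|^\alpha .
\]
Substituting $Du$ for $u$ and summing gives $\tilde\psi-\psi\preceq c\delta\psi$.

\paragraph{c) A smooth correction.}
Choose even, $0$-homogeneous cutoffs $\chi_0,\dots,\chi_d$ which are smooth on $S$ and whose supports in $S$ are disjoint compact subsets of the interior of $\mathcal W$. We require $\chi_0=1$ near $U\cap S$, and $\chi_k=1$ near $\pm e_k$ for $k\ge1$. Put
\[
R_k=N\circ M_k-N'[\tilde\psi]=\sum_{j\ge0}\bigl(\psi\circ A^jM_k-\tilde\psi\circ A'^j\bigr).
\]
We claim that $R_k(u)$ is jointly smooth in $(u,\Theta')$ for $u$ near $S\cap\operatorname{supp}\chi_k$. The term with $j=0$ equals
\[
\psi_0\circ M_k-\psi_0+\sum_{l\ne k}(G_l\circ M_k-G_l\circ M_l),
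\]
which is smooth there. For $j\ge1$ the term equals
\[
\rho^{\alpha j}\bigl(\psi(\rho^{-j}A^jM_ku)-\tilde\psi(\rho^{-j}A'^ju)\bigr).
\]
By (F2), its arguments stay in a compact set on which $\psi$ and $\tilde\psi$ are smooth. The derivatives of order $n$ of $\rho^{-j}A'^j$ with respect to $\Theta'$ are $O(j^n)$. So the series converges together with all its derivatives, which proves the claim.

Since $R_k=0$ at $\Theta'=\Theta$, the function $F=\sum_{k=0}^d\chi_kR_k$ has $\|F\|_{C^{d+2}(S)}\le c\delta$. Define
\[
\psi_1=\tilde\psi+F-F\circ A' .
\]
The inverses of $A'$ are bounded, and $|u|^\alpha\preceq c\psi$. So Lemma \ref{lem:order} and step b) give $\psi_1-\psi\preceq c\delta\psi$.

\paragraph{d) Comparing the codifferences.}
The function $N'[\psi_1]=N'[\tilde\psi]+F$ equals $N\circ M_k$ wherever $\chi_k=1$. In particular, $N'[\psi_1](e_k)=N(e_k)$. So the symmetric matrix $\Delta(0)$ has zero diagonal.

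By Eqs.~(\ref{dom}) and (\ref{sep}), there is $h_0$, independent of small $\delta$, such that for $h\ge h_0$
\[
K'[\psi_1]_{ik}(h)=N(M_0A'^he_i)+N(e_k)-N(e_k-M_kA'^he_i).
\]
The function $N$ is Lipschitz on bounded sets, so Eq.~(\ref{align}) gives $\|\Delta(h)\|\le c\delta r^h$ for these $h$.

Finally, $|\psi_1-\psi|\le c\delta\psi$ and $\sum_j\|A'^j-A^j\|\le c\delta$. Hence $N'[\psi_1]-N=O(\delta)$ on bounded sets. This gives $\|\Delta(h)\|\le c\delta$ for the finitely many lags $h<h_0$.\qed

\section*{Appendix D: Proof of Theorem \ref{th:small}}

Put $\xi=J(1)$. Eq.~(\ref{dom}) becomes
\begin{equation}\label{real}
A^he_i=\lambda^hv_i\xi+O(\theta^h\rho^h).
\end{equation}
Part a) follows from Eq.~(\ref{Eas}), with $c=\sum_kN_k(\xi)\ge N(\xi)>0$.

For b), denote the given parameters by $(\alpha_0,\Theta_0)$, and let $(\alpha,\Theta)$ range over a small neighborhood of them. Fix $\tau<1$ larger than the supremum of $\theta^\alpha$ and $\rho^{1-\alpha}$ on this neighborhood. For each $(\alpha,\Theta)$ define
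\[
G_k(u)=\sum_{n\ge0}\tau^n|D_{k,n}u|^\alpha,\qquad\tilde\psi=\sum_kG_k=\sum_{n\ge0}\tau^ng_n .
\]
Let $\Gamma$ be the spectral measure of $\tilde\psi$ at $(\alpha_0,\Theta_0)$, and let $K^0$ be the codifference function of this model. The density of $\Gamma$ is bounded below, because $g_0=d|u|^\alpha$.

With the cutoffs of Appendix C, put
\[
F=\sum_{k=0}^da_k\chi_k|u|^\alpha,\qquad\psi_1=\tilde\psi+F-F\circ A,\qquad N=N[\psi_1]=N[\tilde\psi]+F .
\]
Choose the numbers $a_k$ so that $N(e_1),\dots,N(e_d)$ and $N(\xi)$ keep the values they have in the model $(\alpha_0,\Theta_0,\Gamma)$. Each $a_k$ is continuous in the parameters and vanishes at $(\alpha_0,\Theta_0)$. By Lemma \ref{lem:order}, $\psi_1-\tilde\psi\preceq o(1)\tilde\psi$ as $(\alpha,\Theta)\to(\alpha_0,\Theta_0)$. In particular, $\psi_1$ and $N$ are exponents.

We claim that
\[
T_{ik}(h)=(\tau\rho^\alpha)^{-h}\bigl(K[\psi_1]_{ik}(h)-\rho^{\alpha h}|v_i|^\alpha N(\xi)\bigr)
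\]
converges as $h\to\infty$, uniformly in the parameters. Since $\alpha<1$, we have $|N(x)-N(y)|\le N(x-y)$. So Eq.~(\ref{real}) gives
\[
N(A^he_i)=\rho^{\alpha h}|v_i|^\alpha N(\xi)+O(\theta^{\alpha h}\rho^{\alpha h}).
\]
By (F2), $N-G_k$ is uniformly Lipschitz near $e_k$. Also $p_{ikh}=(1+O(\rho^h))(e_k+y_{ih})$. Hence
\[
N(p_{ikh})-N(e_k)=G_k(e_k+y_{ih})-G_k(e_k)+O(\rho^h).
\]
By the choice of $\tau$, both error terms are uniformly $o((\tau\rho^\alpha)^h)$. Further,
\[
\frac{G_k(e_k+y_{ih})-G_k(e_k)}{(\tau\rho^\alpha)^h}
=\sum_{n\ge-h}\tau^n\Bigl(\bigl(\rho^{2n}+|\rho^{-h}y_{ih}|^2\bigr)^{\alpha/2}-\rho^{\alpha n}\Bigr).
\]
By Eq.~(\ref{y}), $|\rho^{-h}y_{ih}|\to|v_i||\pi_k\xi|$ uniformly. The terms of the series are at most $c\tau^n$ for $n\ge0$, and at most $c(\rho^{2-\alpha}/\tau)^{|n|}$ for $n<0$. These bounds are uniformly summable, which proves the claim.

Each $T(h)$ is continuous in the parameters, so by the claim the family $\{T(h)\}$ is equicontinuous. Now restrict to parameters for which $\rho^\alpha$ and all $|v_i|^\alpha$ keep their original values. Then $\rho^{\alpha h}|v_i|^\alpha N(\xi)$ does not depend on the parameters. So $\Delta=K^0-K[\psi_1]$ satisfies
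\[
\sup_h(\tau\rho^\alpha)^{-h}\|\Delta(h)\|\to0\qquad\text{as }(\alpha,\Theta)\to(\alpha_0,\Theta_0),
\]
and $\Delta(0)$ is symmetric with zero diagonal. Lemma \ref{lem:int} gives $f\preceq o(1)\tilde\psi$ with $K[f]=\Delta$. Thus $\psi_1+f$ is an exponent, and $K[\psi_1+f]=K^0$.

Finally, for any $\alpha$ near $\alpha_0$ we can change $\lambda$ and $v_2,\dots,v_d$ slightly so that the $d$ numbers are preserved. A matrix near $\Theta_0$ with this dominant eigenpair exists, which proves the last assertion.\qed

\end{document}
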